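# The Jacobian Lens Computes the Hydrodynamic Lyapunov Modes of Independent Random Attention Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jacobian lens (J-lens) reads a transformer through its context-averaged Jacobian. Ostrow et al. (2026) proposed that its leading directions behave as hydrodynamic Lyapunov modes. Lyapunov modes belong to single contexts, however, and an average generally does not determine them. We prove the correspondence in a random-matrix model of a deep network: $N$ tokens lie on a ring, layer Jacobians are independent and identically distributed, and the rows of different tokens are independent. We assume a well-conditioned lens, a mean-square form of context coherence, and fluctuations with a smooth density. We then bound the distance between the leading Lyapunov exponents and subspaces of a context and those predicted by the $\omega$-J-lenses. The fluctuations need not be small. For softmax attention with independent Gaussian scores of any fixed positive variance and a finite-variance power-law lag profile, the $k$-th Lyapunov exponent is asymptotic to the $k$-th lens exponent for all $2\le k=o(N/\log N)$, and both are quadratic in wavenumber. In this model the leading output Lyapunov subspaces of odd dimension $o((N/\log N)^{1/3})$ converge to spans of plane waves. The agreement can fail at short wavelengths.

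## 1 Introduction

Gurnee et al. (2026) introduced the J-lens, which decodes a hidden state through the Jacobian of the remaining layers, averaged over prompts and positions. Its interpretation depends on what this average says about an individual forward pass. Yan et al. (2026) identified it with a least-squares readout for Gaussian activations. Ostrow et al. (2026) gave a dynamical interpretation, in which depth is time, token position is space, and the lens selects slow, spatially coherent Lyapunov modes. They also introduced the frequency-resolved $\omega$-J-lenses. Their derivation assumes that all contexts share the relevant modes. Without that assumption they obtain a factorization of the singular values of the lens, which does not identify the Lyapunov spectrum of any context.

The modes in question come from statistical physics. Eckmann and Gat (2000) argued perturbatively that a translation-invariant product of random matrices has long-wavelength, or *hydrodynamic*, Lyapunov modes. Their model is Hamiltonian. In dissipative lattices, which are closer to our setting, Yang and Radons (2006) numerically found exponents quadratic in wavenumber. For globally coupled maps, Takeuchi et al. (2009) observed a correspondence between mean-field and microscopic exponents, and Ahmad and Tanzi (2026) analyzed exponents of observables with the system size sent to infinity first.

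Products of random averaging matrices have been studied through surface fluctuations (Ferrari and Fontes, 1998), quenched central limit theorems (Rassoul-Agha and Seppäläinen, 2005), consensus rates (Fagnani and Zampieri, 2008) and attention rank collapse (Lapenna et al., 2026). We know of no earlier proof of a hydrodynamic branch of the Lyapunov spectrum for such products. The difficulty is that depth tends to infinity at fixed $N$. Every rare fluctuation then occurs, and the gaps between consecutive modes, as small as $N^{-2}$, are far below the size of the noise.

**The Jacobian lens.** Index tokens by $t\in\mathbb Z/N\mathbb Z$, $N\ge2$, let the residual stream have dimension $d$, and put $n=Nd$. Write $M_\ell\in\mathbb R^{n\times n}$ for the Jacobian of layer $\ell$, and $K_T=M_T\cdots M_1$. We use the random-matrix approximation of Eckmann and Gat:

- the $M_\ell$ are independent copies of a square-integrable matrix $M$;
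- the $N$ block rows of $M$ are independent;
- the law of $M$ is invariant under cyclic shifts of the tokens.

A *context* is one realization of the sequence. Define

$$
J=\mathbb EM,\qquad \Xi_\ell=M_\ell-J,\qquad J^\omega=\sum_{\tau=0}^{N-1}e^{-\mathrm i\omega\tau}J_{t+\tau,t}\quad(\omega\in 2\pi\mathbb Z/N).
$$

The $\omega$-J-lens across $T$ layers, summed over all lags including zero, is the power $(J^\omega)^T$. The *lens modes* are the plane waves $e^{\mathrm i\omega t}v$ with $v$ an eigenvector of $J^\omega$. List their eigenvalues as $z_1,\dots,z_n$ in decreasing modulus. We assume $z_1\neq0$ and rescale $M$ so that $|z_1|=1$. The *lens exponents* and *damping rates* are

$$
\Lambda_j=\log|z_j|,\qquad \delta_j=1-|z_j|^2 .
$$

**Finite-time Lyapunov exponents.** The exponents of a context are $\chi_j(T)=T^{-1}\log s_j(K_T)$, where $s_j$ is the $j$-th singular value. They converge almost surely to constants $\chi_j=\chi_j(\infty)$, and their partial sums converge in expectation (Furstenberg and Kesten, 1960; Oseledets, 1968).

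If $\chi_k>\chi_{k+1}$, the span of the top $k$ left singular vectors of $M_0M_{-1}\cdots M_{-T}$ converges to a random subspace $\mathcal E_k$, the *output Lyapunov subspace*. By the multiplicative ergodic theorem, $M_1\mathcal E_k$ has the same law as $\mathcal E_k$, and the expected logarithmic volume growth of $M_1$ on $\mathcal E_k$ is $\chi_1+\dots+\chi_k$.

## 2 Theory

Let $Z$ be the real subspace spanned by the lens modes with $|z_j|=1$. We make three assumptions.

**(A1) Conditioning.** Every $J^\omega$ is diagonalizable, with spectral projections of norm at most $C_0$. This is automatic for $d=1$.

**(A2) Context coherence.** For every $u\in\mathbb R^n$,

$$
\sum_{T\ge0}\mathbb E\|\Xi_{T+1}K_Tu\|^2\le C_0\|u\|^2 .
$$

When $d=1$ and $J^0=1$, the left side is the limiting variance across contexts of the summed response $\sum_t(K_Tu)_t$. Thus (A2) is a mean-square form of the requirement that context coherence persist with depth. It forces $\Xi$ to vanish on $Z$ (Appendix A). No other mode is assumed to be shared.

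**(A3) Nondegeneracy.** On the space of matrices vanishing on $Z$, the noise $\Xi$ has a density $f$ with $\int|\partial_Xf|\le e^{L}$ for every direction $X$ of unit Frobenius norm. Here $L\ge\log N$.

An independent Gaussian component of size $N^{-p}$, for any fixed $p$, is enough to give $L=O(\log N)$.

**Slow lens exponents are Lyapunov exponents.** The small parameter is the effective fraction of modes that are as slow as the $k$-th:

$$
\varphi_k=\frac1n\sum_{j=1}^n\min\Big(1,\frac{\delta_k}{\delta_j}\Big).
$$

Terms with $\delta_j=0$ count as $1$. For a diffusive branch, $\varphi_k$ is of order $k/N$.

**Theorem 2.1.** *In the model of Section 1, assume (A1)–(A3). There are $c,C>0$, depending only on $d$ and $C_0$, such that for every $k>\dim Z$ with $\varphi_k\le c$, and every $1\le T\le\infty$,*

$$
\boxed{\;\Big|\frac1k\sum_{j\le k}\big(\mathbb E\chi_j(T)-\Lambda_j\big)\Big|\le CL\Big(\delta_k\varphi_k+\frac1T\Big).\;}\tag{1}
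$$

Since $\delta_k\le2|\Lambda_k|$, the error at infinite depth is $O(L\varphi_k)$ relative to $|\Lambda_k|$.

**Slow lens modes are Lyapunov modes.** The same parameter controls the directions.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, suppose $\chi_k>\chi_{k+1}$ and let $0<\gamma\le1$. Let $\mathcal L$ be the span of the lens modes with $\delta_j<(1+\gamma)\delta_k$. An orthonormal basis $e_1,\dots,e_k$ of $\mathcal E_k$ satisfies*

$$
\boxed{\;\frac1k\,\mathbb E\sum_{a\le k}\operatorname{dist}(e_a,\mathcal L)^2\le\frac{CL\varphi_k}{\gamma}.\;}\tag{2}
$$

The proofs are in Appendices A–D. Noise is created at individual tokens, so only a fraction of order $\varphi_k$ of its energy reaches the slow modes. We build a norm that reflects this, and Jensen's inequality gives the upper bound on the exponents.

For the lower bound we follow a $k$-dimensional frame through the layers, and reset any direction that strays from the lens modes. The new norm limits the average number of resets per layer to $O(k\delta_k\varphi_k)$. Each reset costs only $O(L)$ in the logarithm of a determinant of the *unmodified* product, because the current layer is independent of both the past and the future. No lower bound on the spacing of the modes is used.

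**Input directions.** On the input side, the leading Lyapunov vector agrees with the lens after averaging over tokens.

**Proposition 2.3.** *Assume (A1), (A2) and $\chi_2<0$. Suppose $Z$ is spanned by a token-uniform vector $\mathbf 1\otimes v$ with $J^0v=v$. Let $y$ be the corresponding unit left eigenvector of $J^0$, which is the leading input direction of the deep J-lens. Then the top right singular direction of $K_T$ converges almost surely to the line through a vector $w=(w_t)$ with*

$$
\mathbb Ew_t=y,\qquad \mathbb E\Big\|\frac1N\sum_tw_t-y\Big\|^2\le\frac{dC_0}{N}.
$$

**Checking coherence.** Two moments of a single layer can certify (A2). Write $\Gamma=\mathbb E\,\Xi^*\Xi$, where $*$ denotes the adjoint.

**Lemma 2.4.** *Let $R_0=\sum_{T\ge0}(J^T)^*\Gamma J^T$. If the diagonal blocks of $R_0$ have norm at most $\kappa<1$, then (A2) holds with constant $\|R_0\|/(1-\kappa)$. If $d=1$ and the rows of $M$ are probability vectors, then $\|R_0\|\le1$ and the diagonal entries of $R_0$ are at most $\mathbb E\sum_{t'}M_{tt'}^2$.*

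So every attention pattern in this model that is not almost surely one-hot is context coherent.

## 3 Softmax Attention

Consider one feature carried by the residual connection and the value path of attention, as in attention rollout (Abnar and Zuidema, 2020):

$$
M=(1-\alpha)I+\alpha A,\qquad A_{t,t-\tau}=\frac{b_\tau e^{\sigma g_{t,\tau}}}{\sum_{\tau'<N}b_{\tau'}e^{\sigma g_{t,\tau'}}}\quad(0\le\tau<N).\tag{3}
$$

The scores $g_{t,\tau}$ are independent standard Gaussians. Fix $0<\alpha\le1$, $\sigma>0$ and a lag profile $b_\tau>0$ with $\sum b_\tau=1$ and $\sum\tau^2b_\tau<\infty$. Let $s^2$ be the limit, as $N\to\infty$, of the variance of the mean lag distribution $\tau\mapsto J_{t,t-\tau}$. Put

$$
L_N=\log N+\max_{\tau<N}\log(1/b_\tau).
$$

For a power law $b_\tau\propto(1+\tau)^{-p}$ with $p>3$, we have $L_N=O(\log N)$.

**Theorem 3.1.** *In model (3), let $N\to\infty$ and $2\le k=o(N/L_N)$. Then*

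$$
\boxed{\;\chi_k=(1+o(1))\,\Lambda_k=-(1+o(1))\,\frac{2\pi^2s^2\lfloor k/2\rfloor^2}{N^2}.\;}\tag{4}
$$

*The same holds for $\mathbb E\chi_k(T)$ whenever $Tk^2/(N^2L_N)\to\infty$.*

*If $k$ is odd and $k^3L_N/N\to0$, then $\chi_k>\chi_{k+1}$ for large $N$, and*

$$
\mathbb E\|P_{\mathcal E_k}-P_k\|_F^2=O(k^3L_N/N).
$$

*Here $P_{\mathcal E_k}$ and $P_k$ are the orthogonal projections onto $\mathcal E_k$ and onto the $k$ plane waves of lowest frequency.*

These conclusions are not determined by the mean alone. Replace each row of $M$ by an independent one-hot row with the same mean. Every $\omega$-J-lens is unchanged, but eventually some layer has rank one, so $\chi_2=-\infty$.

Some restriction on $k$ is also necessary.

**Proposition 3.2.** *In model (3) with $\alpha<1/2$, the average $N^{-1}\sum_{j\le N}(\Lambda_j-\chi_j)$ has a strictly positive limit.*

### 3.1 Signed and vector-valued Jacobians

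Theorems 2.1 and 2.2 do not use positivity. For $d\ge1$, take

$$
M=J+\epsilon\,\Xi'+N^{-2}GP .
$$

The block rows of $J$ and of the centered noise $\Xi'$ are bounded, have fixed finite range, and do not depend on $N$. We suppose that $J$ fixes a vector $\mathbf 1\otimes v$ and that $\Xi'$ annihilates it. The matrix $P$ projects orthogonally off this vector, and $G$ is an independent standard Gaussian matrix.

**Corollary 3.3.** *Suppose that, for all $\omega\in[-\pi,\pi]$, $J^\omega$ has distinct eigenvalues and spectral radius at most $1-c'\omega^2$, where $c'>0$. Suppose also that $1$ is the only eigenvalue of $J^0$ on the unit circle. Then for every sufficiently small fixed $\epsilon$, $\chi_k/\Lambda_k\to1$ for $2\le k=o(N/\log N)$.*

## 4 Discussion

In this model the dynamical interpretation of Ostrow et al. is asymptotically exact at long wavelengths. The $\omega$-J-lenses are $d\times d$ averages, yet they give the leading Lyapunov exponents of almost every context's $Nd\times Nd$ Jacobian product.

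**Context coherence.** Ostrow et al. use coherence to rank directions. Here its mean-square form has a second role, as the condition under which the average describes single contexts. Soft attention satisfies it because its rows are probability vectors.

**Lag coherence.** The ordinary J-lens sees only the uniform mode. Nonzero frequencies supply the rest of the hydrodynamic branch. In model (3), Eq. (4) gives the rates at which the slow directions are lost during rank collapse.

**Limitations.** Layers of a trained transformer are neither independent nor identically distributed, and its rows are coupled through shared keys. We prove nothing about that setting. The ring matters too: a strictly causal finite context has block-triangular Jacobians, whose asymptotic exponents are those of the diagonal blocks. Assumption (A3) excludes strictly finite attention windows, and Theorem 3.1 is empty for exponentially decaying profiles. For power laws, we do not know whether $k=o(N/\log N)$ can be improved to $k=o(N)$.

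## References

S. Abnar and W. Zuidema. Quantifying attention flow in transformers. *ACL*, 2020.

M. Ahmad and M. Tanzi. Observable Lyapunov exponents for globally coupled maps in the mean-field limit. arXiv:2609.27484, 2026.

E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Commun. Math. Phys.* 123, 1989.

J.-P. Eckmann and O. Gat. Hydrodynamic Lyapunov modes in translation-invariant systems. *J. Stat. Phys.* 98, 2000.

F. Fagnani and S. Zampieri. Randomized consensus algorithms over large scale networks. *IEEE J. Sel. Areas Commun.* 26, 2008.

P. A. Ferrari and L. R. G. Fontes. Fluctuations of a surface submitted to a random average process. *Electron. J. Probab.* 3, 1998.

H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31, 1960.

A. Guionnet, P. M. Wood and O. Zeitouni. Convergence of the spectral measure of non-normal matrices. *Proc. Amer. Math. Soc.* 142, 2014.

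W. Gurnee et al. Verbalizable representations form a global workspace in language models. arXiv:2607.15495, 2026.

M. Lapenna, R. Fioresi and B. Gharesifard. Sinkhorn doubly stochastic attention rank decay analysis. arXiv:2604.07925, 2026.

V. I. Oseledets. A multiplicative ergodic theorem. *Trans. Moscow Math. Soc.* 19, 1968.

M. Ostrow, D. Qian, T. J. B. Liu and I. Fiete. A mathematical theory of the Jacobian lens. arXiv:2610.31955, 2026.

F. Rassoul-Agha and T. Seppäläinen. An almost sure invariance principle for random walks in a space-time random environment. *Probab. Theory Relat. Fields* 133, 2005.

A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

K. A. Takeuchi, F. Ginelli and H. Chaté. Lyapunov analysis captures the collective dynamics of large chaotic systems. *Phys. Rev. Lett.* 103, 154103, 2009.

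S.-Q. Yan et al. Short horizons and sparse concepts: a mathematical view of the readout in the J-lens. arXiv:2608.25347, 2026.

H.-L. Yang and G. Radons. Universal features of hydrodynamic Lyapunov modes in extended systems with continuous symmetries. *Phys. Rev. Lett.* 96, 074101, 2006.

## Appendix A. A norm adapted to the slow modes

In Appendices A–D, constants depend only on $d$ and $C_0$. Inequalities between symmetric matrices are inequalities of quadratic forms. A *frame* is a real matrix of full column rank.

**Accumulated noise.** Let $R=\sum_{T\ge0}\mathbb EK_T^*\Gamma K_T$, so that (A2) reads $R\le C_0I$. Splitting off the first layer gives

$$
\mathbb EM^*RM=R-\Gamma.\tag{5}
$$

Since $\mathbb EM^*RM\ge J^*RJ$, a lens mode $e$ with damping rate $\delta$ satisfies

$$
e^*\Gamma e\le\delta\,e^*Re.\tag{6}
$$

Hence $\Xi$ vanishes on $Z$, $M$ preserves $Z$, and $\Gamma$ and $R$ vanish on $Z$.

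The block rows of $\Xi$ are independent and centered. For any $F\ge0$ commuting with the shift, only the diagonal blocks of $F$ therefore contribute to $\mathbb E\,\Xi^*F\Xi$, and

$$
\mathbb E\,\Xi^*F\Xi\le\|F_{tt}\|\,\Gamma\le\frac{\operatorname{tr}F}{N}\,\Gamma.\tag{7}
$$

**Making the lens normal.** Let $\Pi_a^\omega$ be the spectral projections of $J^\omega$. Let $S$ be the shift-invariant operator with symbol $(\sum_a(\Pi_a^\omega)^*\Pi_a^\omega)^{1/2}$. It is real, because $J^{-\omega}$ is the complex conjugate of $J^\omega$. It satisfies $d^{-1}I\le S^2\le dC_0^2I$, and $SJS^{-1}$ is normal.

We replace $M$ by $SMS^{-1}$ and redefine $Z,\Gamma,R$ accordingly. Assumptions (A2) and (A3), and the trace bound in (7), change only by constant factors. Each $\log s_j(K_T)$ changes by $O(1)$, and the left side of (2) changes by a bounded factor. So we may assume that $J$ is normal and $\|R\|\le C_2$, with $C_2\ge1$. The proofs of Theorems 2.1 and 2.2 make no further use of row independence.

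The next lemma is a smoothed-analysis estimate in the spirit of Sankar et al. (2006).

**Lemma A.1.** *For fixed orthonormal frames $Y,U$ in $Z^\perp$ with $m$ columns,*

$$
\mathbb P\big(\|(Y^*MU)^{-1}\|>x\big)\le e^{CL}/x .
$$

*Moreover, every nonzero $\delta_j$ is at least $e^{-CL}$.*

*Proof.* On almost every line parallel to a unit direction $X$, the supremum of $f$ is at most the integral of $|\partial_Xf|$ along that line. An event that meets each such line in length at most $h$ therefore has probability at most $Ce^Lh$.

The matrix $B=Y^*MU$ has a density, so it is almost surely invertible. Let $y_a,u_b$ be columns of $Y,U$. Adding $\xi\,y_au_b^*$ to $M$ adds $\xi$ to $B_{ab}$ and changes no other entry. By Cramer's rule, $(B^{-1})_{ba}$ is either zero along this line or has the form $1/(\xi-\xi_0)$. Thus $\mathbb P(|(B^{-1})_{ba}|>x/m)\le Cme^L/x$. A union bound and $m\le de^L$ give the first claim.

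The same observation bounds the density of $u^*\Xi u$ by $Ce^L$ for each unit $u\in Z^\perp$. Hence $\Gamma\ge e^{-CL}I$ on $Z^\perp$, and (6) gives the second claim. ∎

**The norm.** Fix $k>\dim Z$ and write $\mu=\delta_k$, $\varphi=\varphi_k$. Since every $\delta_j\le1$, we have $\mu\le\varphi$. The matrix $D=I-J^*J$ commutes with $J$ and has eigenvalues $\delta_j$. Define, by functional calculus,

$$
Q_0=\min(1,4\mu/D),\qquad \widehat D=Q_0D=\min(D,4\mu),\qquad Q=Q_0+\beta\varphi R .
$$

Since $\operatorname{tr}Q_0\le4n\varphi$, Eq. (7) gives

$$
\mathbb E\,\Xi^*Q_0\Xi\le C_1\varphi\,\Gamma.\tag{8}
$$

The constant $\beta\ge C_1$ is chosen in Appendix C, in terms of $C_1$ and $C_2$ alone. Combining (5) and (8),

$$
\mathbb EM^*QM\le Q-\widehat D-(\beta-C_1)\varphi\,\Gamma.\tag{9}
$$

Put $\eta=\beta C_2\varphi$. Choose $c$ in Theorem 2.1 so that $\varphi\le c$ implies $\eta\le1$ and $\mu\le1/2$. Then

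$$
\mu I\le Q\le(1+\eta)I,\qquad J^*QJ\le Q.\tag{10}
$$

Iterating (9) gives $\mathbb E\|K_T\|^2\le e^{CL}$. Since $K_T$ is an isometry on $Z$,

$$
0\le\mathbb E\chi_1(T)\le CL/T.\tag{11}
$$

## Appendix B. The upper bound in Theorem 2.1

Write $\operatorname{vol}_Q(U)=\det(U^*QU)^{1/2}$. Let $O$ be an orthonormal frame with $k$ columns, and let $\theta_1\le\dots\le\theta_k$ be the eigenvalues of $O^*\widehat DO$. Concavity of $\log\det$, with (9) and (10), gives

$$
2\,\mathbb E\log\frac{\operatorname{vol}_Q(MO)}{\operatorname{vol}_Q(O)}\le\log\frac{\det O^*(Q-\widehat D)O}{\det O^*QO}\le\sum_{j\le k}\log\Big(1-\frac{\theta_j}{1+\eta}\Big).
$$

By interlacing, $\theta_j\ge\delta_j$. The function $\log(1-\theta/(1+\eta))$ has slope at most $-1/2$, and its value at $\delta_j$ is at most $2\Lambda_j+2\eta\mu$. Also, $\operatorname{tr}O^*(\mu-\widehat D)_+O\le\sum_{j\le k}(\mu-\delta_j)$, so

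$$
\sum_{j\le k}(\theta_j-\delta_j)\ge\operatorname{tr}O^*(\widehat D-\mu)_+O .
$$

Therefore

$$
\mathbb E\log\frac{\operatorname{vol}_Q(MO)}{\operatorname{vol}_Q(O)}\le\sum_{j\le k}\Lambda_j+k\eta\mu-\frac14\operatorname{tr}O^*(\widehat D-\mu)_+O.\tag{12}
$$

The volume ratio depends only on the span of $O$. We can thus iterate (12), dropping its last term and starting from an independent $n\times k$ Gaussian matrix $G$.

If $V$ contains the top $k$ right singular vectors of $K_T$, then

$$
\operatorname{vol}_Q(K_TG)\ge\mu^{k/2}\,|\det V^*G|\prod_{j\le k}s_j(K_T).
$$

Here $|\det V^*G|$ is a product of $k$ chi variables, so its expected logarithm is at least $-Ck$. Also $\mathbb E\log\operatorname{vol}_Q(G)\le\frac k2\log(2n)$ and $\mu\ge e^{-CL}$. It follows that

$$
\sum_{j\le k}\mathbb E\chi_j(T)\le\sum_{j\le k}\Lambda_j+k\eta\mu+CkL/T .
$$

This is the upper bound in (1). ∎

## Appendix C. The lower bound in Theorem 2.1

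**Reductions.** It suffices to treat $\delta_k<\delta_{k+1}$. Indeed, $k\mapsto\sum_{j\le k}\mathbb E\chi_j(T)$ is concave, while $\sum_{j\le k}\Lambda_j$ is linear across a run of equal damping rates. The lower bound inside a run follows by interpolating between its ends, since $\delta_k$ and $\varphi_k$ are nondecreasing and are constant on the run. At $k=\dim Z$ the bound holds with no error, because $K_T$ is an isometry on $Z$.

Let $m=k-\dim Z$. Let $U_0$ be an orthonormal frame for the spectral subspace $\{0<D\le\mu\}$, and put $J_\circ=U_0^*JU_0$. Then

$$
\|J_\circ\|\le1,\qquad\|J_\circ^{-1}\|^2=\frac1{1-\mu}\le2,\qquad\log|\det J_\circ|=\sum_{j\le k}\Lambda_j .
$$

The compression of $K_T$ to $Z\oplus\operatorname{ran}U_0$ is block triangular. Hence

$$
\prod_{j\le k}s_j(K_T)\ge|\det U_0^*K_TU_0|.\tag{13}
$$

For the rest of this appendix we compress $M$, $J$ and $\Xi$ to $Z^\perp$, keeping $\Gamma$, $R$ and $Q$ as forms on $Z^\perp$. Compression respects products, because $M$ preserves $Z$. Inequalities (8)–(10) persist, because $Q_0$ and $Q$ are block diagonal. The compressed $M$ is almost surely invertible by Lemma A.1.

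Write $|U|_Q=\|Q^{1/2}U\|_F$, with inner product $\langle\cdot,\cdot\rangle_Q$. Call a frame $U$ *admissible* if

$$
U_0^*U=I,\qquad\|Q^{1/2}U\|\le3 .
$$

An admissible frame has $U^*U\ge I$ and $|U|_Q^2\ge m$. The frame $U_0$ is admissible, and $|U_0|_Q^2\le(1+\eta)m$.

**Step 1: an update that preserves admissibility.** Given an admissible $U$ and a fresh layer $M=J+\Xi$, put

$$
\widehat U=UJ_\circ^{-1},\qquad V=J\widehat U,\qquad W=\Xi\widehat U,\qquad X=U_0^*W,\qquad x=\|X\|_F .
$$

Then $U_0^*V=I$, and $\|Q^{1/2}V\|\le5$ by (10).

Fix $\varepsilon=1/(14C_2)$. Let $\Pi$ project onto the right singular vectors of $X$ with singular value at most $\varepsilon$. Its corank $r_1$ is at most $x^2/\varepsilon^2$. Discard the noise in the other directions, and renormalize:

$$
U'=(V+W\Pi)(I+X\Pi)^{-1}.
$$

This frame satisfies $U_0^*U'=I$.

Next let $\Pi'$ project onto the right singular vectors of $Q^{1/2}U'$ with singular value at most $2$, and let $r_2$ be its corank. Reset the other directions:

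$$
U^+=U'\Pi'+U_0(I-\Pi').
$$

Since $\|Q^{1/2}U_0\|^2\le2$, we have $\|Q^{1/2}U^+\|^2\le6$, so $U^+$ is admissible. Each reset replaces a squared norm greater than $4$ by one at most $2$, so

$$
|U^+|_Q^2\le|U'|_Q^2-2r_2.\tag{14}
$$

The true image, normalized in the same way, is

$$
F=MUJ_\circ^{-1}(I+X\Pi)^{-1}.
$$

It differs from $U^+$ by a matrix of rank at most $r=\min(m,r_1+r_2)$.

**Step 2: modifications are rare.** Put $B=W-VX$ and $\Theta=\Pi(I+X\Pi)^{-1}$, so that $U'=V+B\Theta$. We have

$$
|B|_Q\le|W|_Q+5x,\qquad\|\Theta\|^2\le1+6\varepsilon,\qquad\|\Theta-I\|_F\le\sqrt{r_1}+2x\le2x/\varepsilon .
$$

Also $|\langle V,B(\Theta-I)\rangle_Q|\le5|B|_Q\|\Theta-I\|_F$. Expanding the square and applying Young's inequality gives

$$
|U'|_Q^2\le|V|_Q^2+2\langle V,B\rangle_Q+(1+7\varepsilon)|W|_Q^2+C_\varepsilon x^2,\tag{15}
$$

where $C_\varepsilon$ depends only on $\varepsilon$.

The term $\langle V,B\rangle_Q$ is linear in $\Xi$ and has mean zero. Put $\nu=\varphi\operatorname{tr}\widehat U^*\Gamma\widehat U$. Equations (8) and (9), with $U_0U_0^*\le Q_0$, give

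$$
\mathbb Ex^2\le C_1\nu,\qquad\mathbb E|W|_Q^2\le(C_1+\beta C_2)\nu,
$$

$$
|V|_Q^2+\mathbb E|W|_Q^2=\mathbb E|M\widehat U|_Q^2\le\operatorname{tr}\widehat U^*(Q-\widehat D)\widehat U-(\beta-C_1)\nu .
$$

Since $7\varepsilon C_2=1/2$, the choice $\beta=2+2C_1(1+7\varepsilon+C_\varepsilon)$ turns (15) into

$$
\mathbb E|U'|_Q^2\le\operatorname{tr}\widehat U^*(Q-\widehat D)\widehat U-\nu.\tag{16}
$$

To bound the trace, write $Q-\widehat D=Q_0(I-D)+\beta\varphi R$ and $U=U_0+U_\perp$. The columns of $U_\perp$ lie in $\{D>\mu\}$. Let $P_>$ project onto $\{D>4\mu\}$. We use two facts: $(1-\delta)/(1-\mu)\le1-(\delta-\mu)$ for $\delta\ge\mu$, and $Q_0(D-\mu)\ge3\mu$ on the range of $P_>$. They give

$$
\operatorname{tr}\widehat U^*Q_0(I-D)\widehat U\le m+\frac{\operatorname{tr}U_\perp^*Q_0(I-D)U_\perp}{1-\mu}\le\operatorname{tr}U^*Q_0U-3\mu\|P_>U\|_F^2 .
$$

For the other part, $(1-\mu)^{-1}\le1+2\mu$ gives

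$$
\beta\varphi\operatorname{tr}\widehat U^*R\widehat U\le\beta\varphi\operatorname{tr}U^*RU+2\mu\eta\|U\|_F^2 .
$$

Admissibility and $I-P_>\le Q$ imply $\|U\|_F^2\le9m+\|P_>U\|_F^2$. The trace in (16) is therefore at most $|U|_Q^2+18m\eta\mu$. With (14),

$$
\mathbb E\big(|U^+|_Q^2+2r_2\big)+\nu\le|U|_Q^2+18m\eta\mu .
$$

Now apply the update with $M_1,M_2,\dots$, starting from $U_0$, to obtain $U_1,U_2,\dots$. Write $r^{(\ell)}$, $x_\ell$, $X_\ell$, $\Pi_\ell$, $F_\ell$ for the quantities at step $\ell$. Summing the last inequality, and using $\mathbb Er_1\le\mathbb Ex^2/\varepsilon^2\le C\nu$ at each step, yields

$$
\sum_{\ell\le T}\mathbb E\big(r^{(\ell)}+x_\ell^2\big)\le Ck\varphi(1+\mu T).\tag{17}
$$

**Step 3: each modification is cheap.** A least-singular-value bound lets us ignore a few exceptional directions in a determinant, as in the regularization of non-normal matrices (Guionnet et al., 2014). Define

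$$
\Delta_\ell=\log|\det U_0^*M_T\cdots M_{\ell+1}U_\ell| .
$$

Then $\Delta_T=0$, and $\Delta_0$ is the logarithm of the right side of (13).

Let $Y_\ell$ be an orthonormal frame for the range of $(M_T\cdots M_{\ell+1})^*U_0$, and put

$$
H_\ell=(Y_\ell^*F_\ell)^{-1}Y_\ell^*U_\ell .
$$

Since $M_\ell U_{\ell-1}=F_\ell(I+X_\ell\Pi_\ell)J_\circ$,

$$
\Delta_{\ell-1}-\Delta_\ell=\sum_{j\le k}\Lambda_j+\log\det(I+X_\ell\Pi_\ell)-\log|\det H_\ell|.\tag{18}
$$

Consider the middle term. As $\|X\Pi\|\le1/2$, the power series for the logarithm gives $\log\det(I+X\Pi)\ge\operatorname{tr}X\Pi-x^2$. Moreover $\mathbb EX=0$ and $|\operatorname{tr}X(I-\Pi)|\le x\sqrt{r_1}\le x^2/\varepsilon$. The middle term thus has expectation at least $-C\,\mathbb Ex_\ell^2$.

For the last term, $H_\ell-I$ has rank at most $r^{(\ell)}$. At most that many eigenvalues of $H_\ell$ differ from $1$, so

$$
\log|\det H_\ell|\le r^{(\ell)}\log^+\|H_\ell\| .
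$$

By admissibility and (10),

$$
\|H_\ell\|\le6\mu^{-1/2}\,\|(Y_\ell^*M_\ell U_{\ell-1})^{-1}\| .
$$

The frame $U_{\ell-1}$ depends only on earlier layers, and $Y_\ell$ only on later ones. Condition on both. Since $U_{\ell-1}^*U_{\ell-1}\ge I$, orthonormalizing $U_{\ell-1}$ can only increase the norm of the inverse. Lemma A.1 therefore gives $\mathbb P(\|H_\ell\|>h)\le e^{CL}/h$. For any $C'>0$ it follows that

$$
\mathbb E\big[r^{(\ell)}\log^+\|H_\ell\|\big]\le C'L\,\mathbb Er^{(\ell)}+k\,e^{(C-C')L}.
$$

Because $\mu\varphi\ge\mu^2$ and $\mu\ge e^{-CL}$, a large constant $C'$ makes the last term at most $k\mu\varphi$.

Summing (18) and using (13) and (17), we obtain

$$
\sum_{j\le k}\mathbb E\chi_j(T)\ge\sum_{j\le k}\Lambda_j-CkL\varphi\Big(\mu+\frac1T\Big).
$$

This proves (1) for finite $T$. The case $T=\infty$ follows by taking limits. ∎

## Appendix D. Lyapunov directions

**Proof of Theorem 2.2.** Apply (12) with $M=M_1$ and with $O$ an orthonormal frame of $\mathcal E_k$, which is independent of $M_1$. The logarithm of the ratio of $Q$-volume to Euclidean volume is a bounded function of the subspace, and $M_1\mathcal E_k$ has the law of $\mathcal E_k$. The left side of (12) therefore averages to $\sum_{j\le k}\chi_j$. The lower bound of Theorem 2.1 now gives

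$$
\mathbb E\operatorname{tr}O^*(\widehat D-\mu)_+O\le CkL\mu\varphi .
$$

On $\mathcal L^\perp$ we have $\widehat D-\mu\ge\gamma\mu$, which proves (2). ∎

**Proof of Proposition 2.3.** We use the original coordinates and the $L^2$ martingale method for directed polymers (Bolthausen, 1989).

The vectors $w^{(T)}=K_T^*(\mathbf 1\otimes y)$ form a martingale with increments $K_T^*\Xi_{T+1}^*(\mathbf 1\otimes y)$. Row independence and (A2) give

$$
\operatorname{Var}(u^*w^{(T)})\le\sum_{\ell<T}\mathbb E\|\Xi_{\ell+1}K_\ell u\|^2\le C_0\|u\|^2 .
$$

So $w^{(T)}$ converges almost surely and in $L^2$ to a limit $w$ with mean $\mathbf 1\otimes y$. Taking $u=N^{-1}\mathbf 1\otimes e$ for each coordinate vector $e$ gives the variance bound.

The limit is nonzero, because $w^*(\mathbf 1\otimes v)=Ny^*v\ne0$. Since $s_2(K_T)\to0$, the component of $w^{(T)}$ orthogonal to the top right singular vector of $K_T$ tends to zero. That singular direction therefore converges to the line through $w$. ∎

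## Appendix E. Attention models

We work in the original coordinates. Constants may now depend on the fixed model parameters.

**Proof of Lemma 2.4.** Let $R^{(T)}$ be the partial sums of $R$, with $R^{(0)}=0$. They satisfy

$$
R^{(T+1)}=\Gamma+J^*R^{(T)}J+\mathbb E\,\Xi^*R^{(T)}\Xi .
$$

If $R^{(T)}\le R_0/(1-\kappa)$, then (7) bounds the right side by

$$
\Gamma+\frac{J^*R_0J+\kappa\Gamma}{1-\kappa}=\frac{R_0}{1-\kappa}.
$$

The first claim follows by induction.

For probability rows, put $a(\omega)=\sum_\tau M_{t,t-\tau}e^{-\mathrm i\omega\tau}$, so that $|a|\le1$. The symbol of $R_0$ vanishes where $|J^\omega|=1$. Elsewhere it equals

$$
\frac{\mathbb E|a(\omega)|^2-|J^\omega|^2}{1-|J^\omega|^2}\le\mathbb E|a(\omega)|^2\le1 .
$$

Averaging over $\omega$ and applying Parseval's identity bounds the diagonal entries. ∎

**Proof of Theorem 3.1.**

*The assumptions.* Assumption (A1) is automatic, and $Z$ consists of the constant vectors. Since $\mathbb E\sum_{t'}M_{tt'}^2\le1-2\,\mathbb EM_{tt}M_{t,t-1}\le1-c$, Lemma 2.4 gives (A2) uniformly in $N$.

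A row $a$ of $A$ has the logistic-normal density on the simplex, proportional to

$$
\exp\Big(-\frac{\|P(\log a-\log b)\|^2}{2\sigma^2}\Big)\prod_\tau a_\tau^{-1},
$$

where $P$ subtracts the mean. This density vanishes to all orders at the boundary. Its logarithmic derivative along a direction $\xi$ with $\sum_\tau\xi_\tau=0$ is

$$
-\sum_\tau\frac{\xi_\tau}{a_\tau}\Big(1+\frac{(Pg)_\tau}{\sigma}\Big).
$$

The $L^2$ norm of $a_\tau^{-1}$ is at most $C/b_\tau$. Summing over rows gives $\int|\partial_Xf|\le CN\max_{\tau<N}b_\tau^{-1}$. Thus (A3) holds with $L=L_N+O(1)$.

*The lens spectrum.* Let $\tau,\tau'$ be independent lags with law $p_\tau=J_{t,t-\tau}$. The damping rate at frequency $\omega$ is

$$
\delta(\omega)=\mathbb E\big[1-\cos\omega(\tau-\tau')\big].
$$

Each $p_\tau$ converges as $N\to\infty$, and $p_\tau\le Cb_\tau$. By dominated convergence, $\delta''(\omega)\to2s^2$ as $\omega\to0$ and $N\to\infty$. On $[-\pi,\pi]$ we also have $\delta(\omega)\ge2p_0p_1(1-\cos\omega)\ge c\omega^2$.

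For $k=o(N)$, the $k$-th lens mode therefore has frequency $\pm2\pi\lfloor k/2\rfloor/N$. This gives the second equality in (4), and $\varphi_k\le Ck/N$. For odd $k$ it also gives $\delta_{k+1}-\delta_k\ge ck/N^2$.

*The exponents.* Under the stated conditions on $k$ and $T$, including $T=\infty$, Theorem 2.1 yields

$$
\sum_{j\le k}\big(\mathbb E\chi_j(T)-\Lambda_j\big)=o(k|\Lambda_k|).\tag{19}
$$

By passing to subsequences, we may assume that $k$ is bounded or tends to infinity. If $k$ is bounded, subtract consecutive instances of (19), using (11) when $k=2$.

If $k\to\infty$, fix $0<h<1/2$. By monotonicity, $\mathbb E\chi_k(T)$ lies between the averages of $\mathbb E\chi_j(T)$ over $(1-h)k<j\le k$ and over $k<j\le(1+h)k$. By (19), both averages equal $(1+O(h)+o(1))\Lambda_k$. Letting $h\to0$ proves (4) and its finite-depth version.

*The subspaces.* Let $k$ be odd, with $k^3L_N/N\to0$. Subtracting partial sums in Theorem 2.1 gives, for $j=k$ and $j=k+1$,

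$$
|\chi_j-\Lambda_j|\le Ck^4L_N/N^3=o(k/N^2).
$$

Hence $\chi_k>\chi_{k+1}$. Apply Theorem 2.2 with $\gamma=c/k$, where $c$ is small enough that $\mathcal L$ is the range of $P_k$. Since $\|P_{\mathcal E_k}-P_k\|_F^2=2\sum_a\operatorname{dist}(e_a,\mathcal L)^2$, the claim follows. ∎

**Proof of Proposition 3.2.** We have $\sum_j\chi_j=\mathbb E\log|\det M|$ and $\sum_j\Lambda_j=\log|\det J|$.

Write $M=\operatorname{diag}(M_{tt})(I+B)$. The matrix $B$ is nonnegative, has zero diagonal, and has row sums at most $q=\alpha/(1-\alpha)<1$. A closed path of $m$ steps must wind around the ring, so it uses a lag of at least $N/m$. Rotating that step to the front gives

$$
\operatorname{tr}B^m\le mq^{m-1}\sum_t\sum_{\tau\ge N/m}B_{t,t-\tau}.
$$

Expanding the logarithm,

$$
\frac1N\,\mathbb E\big|\log\det(I+B)\big|\le C\sum_{m\ge1}q^{m-1}\sum_{\tau\ge N/m}b_\tau\longrightarrow0 .
$$

The same estimate applies to $J$. The limit in the proposition is therefore $\log\mathbb E\zeta-\mathbb E\log\zeta$, where $\zeta\in[1-\alpha,1]$ is the limit in law of $M_{tt}$. It is positive by Jensen's inequality, since $\zeta$ is not constant. ∎

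**Proof of Corollary 3.3.** Assumption (A1) follows from compactness in $\omega$. The Gaussian term gives (A3) with $L=2\log N$.

Near $\omega=0$ there is a single slow branch. It is analytic, with damping rate $(a+o(1))\omega^2$ for some $a>0$, and with eigenvector $v+O(\omega)$. All other modes have damping bounded below. Hence $\varphi_k\le Ck/N$ for $2\le k=o(N)$.

The matrix $\Xi'$ has finite range and annihilates $\mathbf 1\otimes v$, so it maps a unit slow mode to a vector of norm $O(|\omega|)$. Nonzero frequencies satisfy $|\omega|\ge2\pi/N$, and the Gaussian term contributes $dN^{-3}P$ to $\Gamma$. Every unit lens mode $e$ with damping rate $\delta$ therefore satisfies

$$
e^*\Gamma e\le C(\epsilon^2+N^{-1})\,\delta .
$$

Summing geometric series in each $d$-dimensional Fourier block gives $\|R_0\|\le C(\epsilon^2+N^{-1})$. For small $\epsilon$ and large $N$, Lemma 2.4 gives (A2). Equation (19) then holds with $T=\infty$, and the argument following it completes the proof. ∎
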